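# Optimal controls of a phase field tumor model that are sparse in both time and space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a phase field tumor model with chemotaxis and a possibly singular potential, where each control is penalized for directional sparsity in time *and* in space. For smooth initial and terminal data, a bounded target and constant control bounds, every locally optimal control is Lipschitz continuous, even without a Tikhonov term. Each of its components acts on a cylinder $\omega\times I$, and if it is nonzero, then $|\omega|$ and $|I|$ obey positive a priori lower bounds. Suppose that $\omega$ does not have full measure and that the effective adjoint field does not vanish on $\partial\omega\times\partial I$. Then the number of switching times, multiplied by the perimeter of $\omega$, satisfies an explicit bound. No analyticity is required. If the spatial switching function also has no critical point on $\partial\omega$, then the control sets in with the same exponent $p\in(1,\infty]$ at all switching times and along all of $\partial\omega$. This exponent solves a transcendental equation. For a constant interpolation function, every $p\in(1,\infty)$ is attained by a globally optimal control for a suitable tracking term.

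## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded, connected, open set with smooth boundary $\Gamma$, let $T>0$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. With the functionals
$$g_T(u)=\int_0^T\|u(\cdot,t)\|_{L^2(\Omega)}\,dt,\qquad g_\Omega(u)=\int_\Omega\|u(x,\cdot)\|_{L^2(0,T)}\,dx,$$
we pose the following problem.

**(CP)** Minimize
$$\mathcal J=\frac{\beta_1}2\int_Q|\varphi-\varphi_Q|^2+\frac{\beta_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2+\frac\nu2\int_Q|\mathbf u|^2+\sum_{i=1}^2\bigl(\kappa_Tg_T(u_i)+\kappa_\Omega g_\Omega(u_i)\bigr)$$
over $\mathbf u=(u_1,u_2)\in\mathcal U_{\rm ad}$, subject to
$$\alpha\partial_t\mu+\partial_t\varphi-\Delta\mu=(P\sigma-A-u_1)h(\varphi)\quad\text{in }Q,\tag{1.1}$$
$$\beta\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.2}$$
$$\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi+B(\sigma_s-\sigma)-E\sigma h(\varphi)+u_2\quad\text{in }Q,\tag{1.3}$$
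$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\sigma=0\ \text{ on }\Sigma,\qquad(\mu,\varphi,\sigma)(0)=(\mu_0,\varphi_0,\sigma_0).\tag{1.4}$$

Here $\varphi$ is the tumor fraction, $\mu$ its chemical potential, and $\sigma$ a nutrient. The control $u_1$ is a cytotoxic drug, and $u_2$ is a supply of nutrient or medication. The system was analyzed in [4].

Sprekels and Tröltzsch [15] introduced sparsity into this problem. They give two medical reasons: a drug should spare healthy tissue, and it should be given only briefly, lest resistance develop. The first reason leads to $g_\Omega$ and the second to $g_T$. They treat these as alternatives, and mention that different directions could be assigned to the two controls. Both reasons, however, concern the same drug. We therefore ask: *what does an optimal treatment look like when both penalties act on the same control?*

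With $g_T$ alone, the treatment can be arbitrarily short and can consist of infinitely many periods. For $\nu>0$ it sets in linearly at a simple zero of the switching function (see Remark 5.3). The second penalty affects all three features. Let $u\ne0$ be a component of a locally optimal control, $I$ its set of treatment times, and $\omega$ its treated region. Let $w$ be the effective adjoint field defined in (3.2). Under the assumptions of Section 2, which admit $\nu=0$ and nonnegative controls, we prove the following. The constant $K$ is independent of $\nu,\kappa_T,\kappa_\Omega$.

1. The control is Lipschitz continuous, and $\kappa_T|\omega|^{-1/2}+\kappa_\Omega|I|^{-1/2}\le K$. Thus the *spatial* penalty enforces a minimal *duration*, and the temporal penalty enforces a minimal volume (Theorem 3.1).

2. If $|\omega|<|\Omega|$ and $w\ge w_0>0$ on $\partial\omega\times\partial I$, then all switching times are simple zeros of the switching function, and
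$$\#\partial I\cdot\operatorname{Per}(\omega;\Omega)\le4(K/w_0)^4\,|\omega|\,|I|.$$
In particular, there are finitely many treatment periods, although the target is merely bounded and measurable (Theorem 4.2 and Corollary 4.3).

3. If, in addition, the spatial switching function has no critical point on $\partial\omega$, then $\|u(\cdot,t)\|_{L^2(\Omega)}\sim c_j|t-t_j|^p$ at each switching time $t_j$. The same power governs the onset at $\partial\omega$. It is given by
$$\Bigl(1+\frac1p\Bigr)\frac{\pi/p}{\sin(\pi/p)}=\frac1\rho,\tag{1.5}$$
where $\rho^2\in(0,1]$ is the largest eigenvalue of an explicit matrix. The case $\rho=1$ means vanishing to infinite order (Theorem 4.5).

4. For $h\equiv1$, $\beta_2=0$ and any admissible potential, every $p\in(1,\infty)$ occurs for a globally optimal control, with suitable $\beta_1$ and $\varphi_Q$ (Theorem 5.2).

Sparse control of partial differential equations goes back to Stadler [16], and directional sparsity to Herzog, Stadler and Wachsmuth [10]. Casas, Herzog and Wachsmuth [2] analyze three spatio-temporal penalties, one at a time. For tumor models, see also [5, 6, 9]. The results on switching times that we know of for parabolic problems concern linear equations, where the adjoint state is analytic in time [14, 17]. Even there, switching times can accumulate [3].

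In statistics, $g_T+g_\Omega$ corresponds to a group lasso whose groups are the rows and columns of a matrix. That such penalties produce rectangular supports is known from Jenatton, Audibert and Bach [11], and we claim no novelty for this fact. We are not aware of earlier versions of statements 1–4. The idea that a convolution inequality determines the order of a monotone function comes from the Mercerian theory of Drasin and Shea [8]. We prove the elementary version that we need.

Section 2 fixes the assumptions and establishes the regularity of the adjoint state. Section 3 describes the support of optimal controls, and Section 4 their switching behavior. Section 5 contains the examples.

Open sets and boundaries are understood relative to $[0,T]$ or $\overline\Omega$. For open $U\subset\overline\Omega$, we write $\operatorname{Per}(\omega;U)$ for the perimeter of $\omega$ in $U\cap\Omega$, see [1]. The letters $c,C$ denote positive constants that may change from line to line.

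## 2 General setting and regularity of the adjoint state

The following assumptions are in force throughout.

**(F1)** $F=F_1+F_2$, where $F_1:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous with $F_1(0)=0$, and $F_2\in C^5(\mathbb R)$ has a Lipschitz continuous derivative.

**(F2)** For some $-\infty\le r_-<0<r_+\le\infty$, we have $F_1\in C^5(r_-,r_+)$ and $F'(r)\to\pm\infty$ as $r\to r_\pm$.

**(A1)** $\alpha,\beta,\chi>0$ and $P,A,B,E,\sigma_s\ge0$. The function $h\in C^3(\mathbb R)\cap W^{3,\infty}(\mathbb R)$ is positive on $(r_-,r_+)$.

**(A2)** $\mu_0,\varphi_0,\sigma_0,\varphi_\Omega\in C^3(\overline\Omega)$ have zero normal derivative, $\varphi_0(\overline\Omega)\subset(r_-,r_+)$, and $\varphi_Q\in L^\infty(Q)$.

**(A3)** $\beta_1,\beta_2,\nu\ge0$ and $\kappa_T,\kappa_\Omega>0$.

**(A4)** $\mathcal U_{\rm ad}=\{\mathbf u\in L^\infty(Q)^2:\underline u_i\le u_i\le\widehat u_i\}$, with constants $\underline u_i\le0<\widehat u_i$.

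The quartic and logarithmic double-well potentials are admissible. The adjoint system reads
$$-\alpha\partial_t\psi_1-\Delta\psi_1=\psi_2,\tag{2.1}$$
$$\begin{aligned}-\partial_t(\psi_1+\beta\psi_2)-\Delta(\psi_2-\chi\psi_3)={}&\beta_1(\varphi-\varphi_Q)+(P\sigma-A-u_1)h'(\varphi)\psi_1\\&-F''(\varphi)\psi_2-E\sigma h'(\varphi)\psi_3,\end{aligned}\tag{2.2}$$
$$-\partial_t\psi_3-\Delta\psi_3=Ph(\varphi)\psi_1+\chi\psi_2-(B+Eh(\varphi))\psi_3,\tag{2.3}$$
with homogeneous Neumann conditions, $\psi_1(T)=\psi_3(T)=0$, and $\beta\psi_2(T)=\beta_2(\varphi(T)-\varphi_\Omega)$. We put
$$d_1=-h(\varphi)\psi_1,\qquad d_2=\psi_3.$$

The next result is taken from [4] and [15, Thms. 2.1, 3.3 and Sect. 4.2].

**Theorem 2.1.** *For each $\mathbf u\in\mathcal U_{\rm ad}$, the state system has a unique strong solution and the adjoint system has a unique weak solution. Uniformly in $\mathbf u$, the state is bounded in $C^0(\overline Q)^3$, the adjoint state is bounded in $L^2(Q)^3$, and $\varphi$ takes values in a compact interval $[r_*,r^*]\subset(r_-,r_+)$. The derivative of the two tracking terms with respect to the control is $\mathbf v\mapsto\int_Q(d_1v_1+d_2v_2)$.*

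**Lemma 2.2.** *Let $\gamma=1/4$. Then $d_i\in C^{1,\gamma}(\overline Q)$, $\partial_{\mathbf n}d_i=0$ on $\Sigma$, and $d_i(T)=0$. There is a constant $K$, independent of $\mathbf u,\nu,\kappa_T,\kappa_\Omega$, that bounds $|d_i|$ and the Lipschitz constant of $d_i$.*

*Proof.* Consider the heat equation with a homogeneous Neumann condition and a compatible initial value in $C^{5/2}(\overline\Omega)$. A right-hand side in $L^q(Q)$, $q\in\{2,10\}$, gives a solution in $W^{2,1}_q(Q)$. A right-hand side in $C^{1/2,1/4}(\overline Q)$ gives a solution in $C^{5/2,5/4}(\overline Q)$. The corresponding estimates hold; see [7] and [12, Chap. IV]. Moreover,
$$W^{2,1}_2(Q)\subset L^{10}(Q),\qquad W^{2,1}_{10}(Q)\subset C^{1/2,1/4}(\overline Q),$$
and all first derivatives of a function in $C^{5/2,5/4}(\overline Q)$ are $\gamma$-Hölder continuous.

Equation (1.2) gives $\varphi\in W^{2,1}_{10}$. Then (1.1) and (1.3) give $\mu,\sigma\in W^{2,1}_{10}$, and (1.2) gives $\varphi\in C^{5/2,5/4}$.

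Suppose that $\psi_1,\psi_2,\psi_3\in L^q$. By (2.1) and (2.3), $\psi_1,\psi_3\in W^{2,1}_q$. Moving $\partial_t\psi_1$ and $\Delta\psi_3$ to the right-hand side of (2.2), we obtain $\psi_2\in W^{2,1}_q$. We apply this with $q=2$ and then with $q=10$. The right-hand sides of (2.1) and (2.3) now belong to $C^{1/2,1/4}$, so $\psi_1,\psi_3\in C^{5/2,5/4}$. All bounds are uniform by Theorem 2.1. ∎

## 3 First-order conditions and the support of optimal controls

Let $\mathbf u$ be locally optimal in the sense of $L^\infty(Q)^2$. We fix $i\in\{1,2\}$ and drop this index. As in [15, Sect. 3], the component $u$ minimizes
$$v\mapsto\int_Q(d+\nu u)v+\kappa_Tg_T(v)+\kappa_\Omega g_\Omega(v)$$
under the constraint $\underline u\le v\le\widehat u$. Positivity of $\nu$ is not needed for this. Both penalties are convex and continuous on $L^2(Q)$, so the sum rule provides $\lambda_T\in\partial g_T(u)$ and $\lambda_\Omega\in\partial g_\Omega(u)$ with
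$$(d+\nu u+\kappa_T\lambda_T+\kappa_\Omega\lambda_\Omega)(v-u)\ge0\quad\text{for all }v\in[\underline u,\widehat u],\ \text{a.e. in }Q.\tag{3.1}$$
Here $\|\lambda_T(\cdot,t)\|_{L^2(\Omega)}\le1$, and $\lambda_T(\cdot,t)=u(\cdot,t)/\|u(\cdot,t)\|_{L^2(\Omega)}$ whenever $u(\cdot,t)\ne0$. The same holds for $\lambda_\Omega$ with $x$ and $t$ interchanged [10]. Sections 3 and 4 use only (3.1), so they apply to all stationary controls.

We define the *effective adjoint field* by
$$w=|d|\ \text{ if }\underline u<0,\qquad w=\max\{-d,0\}\ \text{ if }\underline u=0.\tag{3.2}$$
Further, we put
$$a(t)=\frac{\|u(\cdot,t)\|_{L^2(\Omega)}}{\kappa_T},\quad b(x)=\frac{\|u(x,\cdot)\|_{L^2(0,T)}}{\kappa_\Omega},\quad I=\{a>0\},\quad\omega=\{b>0\},$$
and introduce the *switching functions*
$$\Phi(t)=\int_\omega w^2(x,t)\,dx-\kappa_T^2,\qquad\Psi(x)=\int_Iw^2(x,t)\,dt-\kappa_\Omega^2.$$
By Lemma 2.2, the functions $w^2,\Phi,\Psi$ are of class $C^{1,\gamma}$, and
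$$|\Phi'|\le2K^2|\omega|,\quad|\nabla\Psi|\le2K^2|I|,\quad\Phi(T)<0,\quad\partial_{\mathbf n}\Psi=0\text{ on }\Gamma.\tag{3.3}$$
Let $\mathbb P$ denote the projection of $\mathbb R$ onto $[\underline u,\widehat u]$.

**Theorem 3.1** (Structure of the support). *After modification on a null set, $u$ is Lipschitz continuous on $\overline Q$, with a constant independent of $\nu\ge0$. For this representative,*
$$I=\{\Phi>0\},\qquad\omega=\{\Psi>0\},\tag{3.4}$$
$$u=\mathbb P\Bigl(\frac{-d}{\nu+1/a+1/b}\Bigr)\ \text{ on }\omega\times I,\qquad u=0\ \text{ elsewhere}.\tag{3.5}$$
*If $u\ne0$, then*
$$\frac{\kappa_T}{|\omega|^{1/2}}+\frac{\kappa_\Omega}{|I|^{1/2}}\le\|w\|_{L^\infty(Q)}\le K.\tag{3.6}$$

*Proof.* Clearly $u=0$ a.e. outside $\omega\times I$. On $\omega\times I$ we have $\kappa_T\lambda_T=u/a$ and $\kappa_\Omega\lambda_\Omega=u/b$. Hence (3.1) gives (3.5) almost everywhere.

FIRST STEP: an equation for $a$. The control bounds give $1/b\ge e_0:=\kappa_\Omega/(\sqrt T\max\{\widehat u,-\underline u\})$ on $\omega$. For $x\in\omega$ and $s>0$, set
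$$z(x,t,s)=\frac1s\Bigl|\mathbb P\Bigl(\frac{-s\,d}{1+\nu s+s/b}\Bigr)\Bigr|=\min\Bigl\{\frac{\bar c}s,\ \frac w{1+\nu s+s/b}\Bigr\},\tag{3.7}$$
where $\bar c=\widehat u$ if $d\le0$ and $\bar c=-\underline u$ otherwise. Put $z(x,t,0)=w(x,t)$ and
$$H(t,s)=(1+e_0s)\|z(\cdot,t,s)\|_{L^2(\omega)}.$$
By the second expression in (3.7), $H$ is continuous and nonincreasing in $s\ge0$. By the first, it is Lipschitz continuous in $t$ with constant $L=K|\Omega|^{1/2}$.

If $\Phi(t)>0$, that is, $H(t,0)>\kappa_T$, let $a^*(t)$ be the unique positive root of $H(t,s)=\kappa_T(1+e_0s)$. Otherwise let $a^*(t)=0$. We claim that $a=a^*$ almost everywhere.

For a.e. $t\in I$, taking norms in (3.5) gives $\|z(\cdot,t,a(t))\|_{L^2(\omega)}=\kappa_T$. Thus $H(t,0)>\kappa_T$ and $a(t)=a^*(t)$. For a.e. $t\notin I$, both $u(\cdot,t)$ and $\lambda_\Omega(\cdot,t)$ vanish a.e. on $\omega$. Then (3.1) yields $w\le\kappa_T|\lambda_T|$ there, so $\Phi(t)\le0$. This proves the claim.

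SECOND STEP: continuity. If $a^*(t')>a^*(t)$, then
$$\kappa_T(1+e_0a^*(t'))=H(t',a^*(t'))\le H(t',a^*(t))\le\kappa_T(1+e_0a^*(t))+L|t-t'|.$$
Hence $a^*$ is Lipschitz continuous. In the same way, $b$ has a Lipschitz representative $b^*$ with $\{b^*>0\}=\{\Psi>0\}$. The map $(a,b)\mapsto(\nu+1/a+1/b)^{-1}$, extended by zero to $ab=0$, is $1$-Lipschitz in each variable. Therefore (3.5), with $a^*$ and $b^*$, defines a Lipschitz representative of $u$. For this representative, $a=a^*$ and $b=b^*$ everywhere by continuity.

THIRD STEP: the lower bound. Taking $v=0$ in (3.1) and integrating, we find
$$\kappa_Tg_T(u)+\kappa_\Omega g_\Omega(u)\le\|w\|_{L^\infty(Q)}\|u\|_{L^1(Q)}.$$
Since $\|u\|_{L^1(Q)}\le|\omega|^{1/2}g_T(u)$ and $\|u\|_{L^1(Q)}\le|I|^{1/2}g_\Omega(u)$, (3.6) follows. ∎

**Remark 3.2.** In [15], the support is expected to shrink as the sparsity parameter grows. With both penalties, it cannot shrink gradually to nothing. By (3.6), $u=0$ once $\kappa_T|\Omega|^{-1/2}+\kappa_\Omega T^{-1/2}>K$. Yet $|I|\ge\kappa_\Omega^2/K^2$ and $|\omega|\ge\kappa_T^2/K^2$ as long as $u\ne0$. The coupled conditions (3.4) resemble the definition of the $k$-core of a graph, which also appears abruptly in random graphs [13].

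## 4 Switching behavior of optimal controls

From now on $u\neq0$. The points of $\partial I$ are called *switching times*. There is at least one, since $\Phi(T)<0$.

### 4.1 Preliminaries

Let $k(y)=1-(1+y)^{-2}$ for $y\ge0$. This function is increasing and $2$-Lipschitz, and $k'$ is a probability density on $(0,\infty)$. Put
$$\Phi_s(t)=\int_\omega w^2\,k\Bigl(\nu s+\frac sb\Bigr)dx,\qquad\Psi_s(x)=\int_Iw^2\,k\Bigl(\nu s+\frac sa\Bigr)dt.$$
For small $s>0$, the minimum in (3.7) equals its second entry for all $(x,t)$. Then $\|z(\cdot,t,s)\|_{L^2(\omega)}^2=\kappa_T^2+\Phi(t)-\Phi_s(t)$. By the proof of Theorem 3.1, we have for all small $s>0$
$$a(t)\le s\iff\Phi(t)\le\Phi_s(t),\qquad b(x)\le s\iff\Psi(x)\le\Psi_s(x),\tag{4.1}$$
and the same equivalences hold with equalities.

These relations are nonlinear in $a$ and $b$, but almost linear in their distribution functions. For bounded measurable $f$ on $(0,\infty)$, define
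$$\mathcal Kf(s)=\int_0^\infty f(s/y)\,k'(y)\,dy.$$
If $\mathfrak m$ is a finite measure and $\zeta>0$ is measurable, Fubini's theorem gives
$$\int k(s/\zeta)\,d\mathfrak m=\mathcal Kf(s),\qquad\text{where } f(s)=\mathfrak m\{\zeta\le s\}.\tag{4.2}$$
For such $f$, both $f(s)$ and $\mathcal Kf(s)$ tend to zero as $s\searrow0$. For every nonnegative nondecreasing $f$, we have $\mathcal Kf\ge k(1)f=\frac34f$.

Euler's beta integral gives
$$\Lambda(z):=\int_0^\infty y^{-z}k'(y)\,dy=(1+z)\frac{\pi z}{\sin\pi z},\qquad0\le\operatorname{Re}z<1.\tag{4.3}$$
On $[0,1)$, the function $\Lambda$ increases from $1$ to $\infty$ and has a positive derivative.

**Lemma 4.1.** *Let $N:(0,\infty)\to(0,\infty)$ be bounded and nondecreasing, let $q>0$, and let $0<\vartheta<1$.*

*(i) If $N\ge q\mathcal KN$ near $0$ and $q\Lambda(\vartheta)>1$, then $N(s)\ge cs^\vartheta$ near $0$.*

*(ii) If $N\le q\mathcal KN$ near $0$ and $q\Lambda(\vartheta)\le1$, then $N(s)\le Cs^\vartheta$.*

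*(iii) If $N\ge q\mathcal KN$ near $0$, then $q\le1$.*

*Proof.* Let $v(s)=\min\{s^\vartheta,1\}$. By monotone convergence, $s^{-\vartheta}\mathcal Kv(s)\nearrow\Lambda(\vartheta)$ as $s\searrow0$. We use the following comparison principle. If $q<1$ and $f$ is bounded, with $f\le q\mathcal Kf$ on $(0,\delta]$ and $f\le0$ on $[\delta,\infty)$, then $\sup f_+\le q\sup f_+$, and so $f\le0$.

(i) Since $\Lambda(\vartheta)>1$, we may decrease $q$ so that $1/\Lambda(\vartheta)<q<1$. For small $\delta$ we have $v\le q\mathcal Kv$ on $(0,\delta]$. Apply the principle to $f=N(\delta)v-N$.

(ii) Here $q<1$, and $v\ge q\mathcal Kv$ on $(0,1]$. Apply the principle to $f=N-(\sup N)\,v/v(\delta)$ with $\delta$ small.

(iii) If $q>1$, choose $L>1$ with $q'=qk(L)>1$. Then $N(s)\ge q'N(s/L)$ for small $s$, so $N(\delta L^{-j})\le(q')^{-j}N(\delta)$ for all $j\in\mathbb N$ and some $\delta>0$. This contradicts (i), which applies to every $\vartheta\in(0,1)$. ∎

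### 4.2 The number of switching times

**Theorem 4.2.** *Let $Z\subset\partial I$ be finite and nonempty, and let $U\subset\overline\Omega$ be open and nonempty with $\inf_{U\times Z}w>0$. Then*
$$\#Z\cdot\operatorname{Per}(\omega;U)\cdot\inf_{U\times Z}w^4\ \le\ \max_Z|\Phi'|\cdot\sup_U|\nabla\Psi|.\tag{4.4}$$

*Proof.* We may assume that the perimeter is positive. Fix $0<\Pi<\operatorname{Per}(\omega;U)$ and $0<\eta<\inf_{U\times Z}w^2$. Let $D$ be a union of disjoint open intervals, one around each point of $Z$, so short that $w^2\ge\eta$ on $U\times D$. Put $L_1=\sup_D|\Phi'|$ and $L_2=\sup_U|\nabla\Psi|$.

On each of these intervals, $\Phi$ takes the value zero and some positive value. Hence, for small $\delta>0$,
$$L_1\,|D\cap\{0<\Phi\le\delta\}|\ge\#Z\cdot\delta.\tag{4.5}$$
The sets $\{\Psi>r\}$ converge in measure to $\omega$ as $r\searrow0$. By the coarea formula and the lower semicontinuity of the perimeter, we have for small $\delta>0$
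$$L_2\,|U\cap\{0<\Psi\le\delta\}|\ge\int_0^\delta\operatorname{Per}(\{\Psi>r\};U)\,dr\ge\Pi\delta.\tag{4.6}$$
In particular, $L_1,L_2>0$. Now define
$$n(s)=|D\cap\{0<a\le s\}|,\qquad m(s)=|U\cap\{0<b\le s\}|.$$
We have $n>0$, since $a$ is continuous and $Z\subset\partial I$. By (4.2), $\Phi_s\ge\eta\mathcal Km(s)$ on $D$ and $\Psi_s\ge\eta\mathcal Kn(s)$ on $U$. Combining this with (3.4), (4.1), (4.5) and (4.6), we obtain for small $s$
$$n\ge q_1\mathcal Km,\quad m\ge q_2\mathcal Kn,\qquad\text{where } q_1=\frac{\#Z\cdot\eta}{L_1},\quad q_2=\frac{\Pi\eta}{L_2}.\tag{4.7}$$
Thus $N=\sqrt{q_2}\,n+\sqrt{q_1}\,m$ satisfies $N\ge\sqrt{q_1q_2}\,\mathcal KN$ near $0$. Lemma 4.1(iii) gives $\#Z\cdot\Pi\eta^2\le L_1L_2$. It remains to shrink $D$ to $Z$ and to let $\Pi$ and $\eta$ increase to their upper limits. ∎

Let $\partial_e\omega\subset\partial\omega$ be the set of points all of whose open neighborhoods $U$ satisfy $\operatorname{Per}(\omega;U)>0$. Since $\Omega$ is connected and $|\omega|>0$, this set is nonempty whenever $|\omega|<|\Omega|$.

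**Corollary 4.3** (Finite switching).

*(i) Let $t_0\in\partial I$, and suppose that $w(x_0,t_0)>0$ for some $x_0\in\partial_e\omega$. Then $\Phi'(t_0)\ne0$, and*
$$\|u(\cdot,t)\|_{L^\infty(\Omega)}\le C|t-t_0|^{p_0}\quad\text{for some }p_0>1.$$
*If every switching time admits such a point $x_0$, then $\partial I$ is finite.*

*(ii) Suppose that $|\omega|<|\Omega|$ and $w\ge w_0>0$ on $\partial\omega\times\partial I$. Then $\partial I$ is finite, $\omega$ has finite perimeter, and*
$$\#\partial I\cdot\operatorname{Per}(\omega;\Omega)\le4(K/w_0)^4|\omega||I|.\tag{4.8}$$
*Moreover, $\nabla\Psi\ne0$ almost everywhere with respect to the perimeter measure of $\omega$ in $\Omega$.*

*Proof.* (i) Apply (4.4) with $Z=\{t_0\}$ and a small neighborhood $U$ of $x_0$. This gives $\Phi'(t_0)\ne0$, so $t_0$ is isolated in the compact set $\partial I$. The finiteness assertion follows.

In the preceding proof, take $D$ so short that $|\Phi'|\ge\frac12|\Phi'(t_0)|$ on $D$. We have $|\Phi_s'|\le2K^2\int_\omega k(\nu s+s/b)\,dx\to0$ as $s\searrow0$. Hence $\Phi-\Phi_s$ is strictly monotone on $D$ for small $s$. By (4.1), the set $D\cap\{0<a\le s\}$ is then an interval whose endpoints are $t_0$ and the unique point of $D$ at which $a=s$. Therefore
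$$|t-t_0|=n(a(t))\quad\text{for }t\in I\text{ near }t_0.\tag{4.9}$$
Choose $\vartheta_0<1$ with $\sqrt{q_1q_2}\,\Lambda(\vartheta_0)>1$. Since $n\ge\frac34q_1m$ by (4.7), Lemma 4.1(i) gives
$$n(s)\ge cN(s)\ge cs^{\vartheta_0}\quad\text{near }0.\tag{4.10}$$
As $|u|\le Ka$ by (3.5), the estimate holds with $p_0=1/\vartheta_0$.

(ii) By (i), $\partial I$ is finite. Apply (4.4) with $Z=\partial I$ and neighborhoods $U$ shrinking to $\partial\omega$. For these, $\operatorname{Per}(\omega;U)=\operatorname{Per}(\omega;\Omega)$, so (3.3) gives (4.8). Replacing $U$ by $U\cap\{|\nabla\Psi|<\delta\}$ shows that $\{|\nabla\Psi|<\delta\}$ has perimeter measure $O(\delta)$. ∎

**Remark 4.4.** For the drug $u_1$ and short horizons, positivity of $w$ can be read off from the data. Suppose that $\beta_2>0$ and $\varphi_\Omega<\varphi_0$ on $\overline\Omega$. This holds, for example, for the logarithmic potential and the healthy target $\varphi_\Omega\equiv-1$.

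For a fixed bound on $\varphi_Q$, the Hölder bounds for $\varphi$ and $\psi_2$ in Lemma 2.2 are uniform in $T\le1$. To see this, extend the controls by zero to $(0,1)$, and the variable coefficients and the source of the adjoint system by zero to $(T-1,T)$. Thus $\psi_2\ge c>0$ for $T\le T_0$, where $T_0$ is independent of $\mathbf u,\nu,\kappa_T,\kappa_\Omega$. The maximum principle for (2.1) gives $\psi_1\ge c(T-t)/\alpha$. Hence $w>0$ for $t<T$, and the drug either acts on almost all of $\Omega$ or is given in finitely many periods.

### 4.3 The onset exponent

In this subsection we assume:

**(N)** $\ \omega\ne\overline\Omega$, $\ w>0$ on $\partial\omega\times\partial I$, and $\nabla\Psi\ne0$ on $\partial\omega$.

Near each point of the nonempty set $\partial\omega$, the function $\Psi$ is then the first coordinate of a $C^{1,\gamma}$ chart. At points of $\Gamma$, we can take $\operatorname{dist}(\cdot,\Gamma)$ as the second coordinate, because $\partial_{\mathbf n}\Psi=0$. It follows that $\partial\omega=\partial_e\omega$, and that $\Psi$ is comparable to $\operatorname{dist}(\cdot,\partial\omega)$ in $\omega$. By Corollary 4.3, $\partial I=\{t_1,\dots,t_J\}$ with $\Phi'(t_j)\ne0$. Define
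$$G_{jl}=\int_{\partial\omega}\frac{w^2(x,t_j)\,w^2(x,t_l)}{|\nabla\Psi(x)|}\,dS,$$
and let $\rho>0$ be the square root of the largest eigenvalue of the symmetric matrix
$$\bigl(G_{jl}\,|\Phi'(t_j)\Phi'(t_l)|^{-1/2}\bigr)_{j,l=1}^J.$$

**Theorem 4.5** (Onset exponent). *Suppose that (N) holds. Then $\rho\le1$.*

*If $\rho<1$, let $p\in(1,\infty)$ be the unique solution of (1.5). For each $j$ and each $x_0\in\partial\omega$, the limits*
$$\lim_{I\ni t\to t_j}\frac{\|u(\cdot,t)\|_{L^2(\Omega)}}{|t-t_j|^p},\qquad\lim_{\omega\ni x\to x_0}\frac{\|u(x,\cdot)\|_{L^2(0,T)}}{\Psi(x)^p}$$
*exist and are finite and positive.*

*If $\rho=1$, these limits are zero for every finite $p$.*

*Proof.* Choose short disjoint open intervals $D_j\ni t_j$ as in the proof of Corollary 4.3. Put
$$n_j(s)=|D_j\cap\{0<a\le s\}|,\qquad m_j(s)=\int_{\{0<b\le s\}}w^2(x,t_j)\,dx.$$
Let $\mathbf v=(n_1,\dots,n_J,m_1,\dots,m_J)^\top$, let $|\mathbf v|$ be the sum of its components, and set
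$$R(s)=\mathcal K(|\mathbf v|^{1+\gamma})(s)+\min\{s,1\}.$$
By monotonicity and Jensen's inequality, $|\mathbf v|^{1+\gamma}$ and $(\mathcal K|\mathbf v|)^{1+\gamma}$ are both at most $\frac43R$. Landau symbols refer to $s\searrow0$.

FIRST STEP: the equation for $n_j$. Let $\tau\in D_j$ be the point with $a(\tau)=s$. Then $|\tau-t_j|=n_j(s)$ by (4.9), so
$$\Phi(\tau)=|\Phi'(t_j)|\,n_j+O(n_j^{1+\gamma}).$$
On a neighborhood $U$ of $\partial\omega$, assumption (N) gives $w^2(x,\tau)=w^2(x,t_j)(1+O(n_j))$. On $\omega\setminus U$, the function $b$ is bounded away from zero, so $k(s/b)=O(s)$ there. Also $k(\nu s+s/b)=k(s/b)+O(s)$. Hence (4.2) yields
$$\Phi_s(\tau)=(1+O(n_j))\,\mathcal Km_j+O(s).$$
Since $\Phi(\tau)=\Phi_s(\tau)$, we conclude that
$$n_j=|\Phi'(t_j)|^{-1}\mathcal Km_j+O(R).\tag{4.11}$$

SECOND STEP: the equation for $m_j$. On $I\setminus\bigcup_lD_l$, the function $a$ is bounded away from zero. On $D_l$ we have $w^2(x,t)=w^2(x,t_l)+O(|t-t_l|)$. By (4.2),
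$$\int_{D_l\cap I}|t-t_l|\,k(s/a)\,dt=\mathcal K\tilde n_l(s),\qquad\tilde n_l(s)=\int_{D_l\cap\{0<a\le s\}}|t-t_l|\,dt.$$
For small $s$ we have $\tilde n_l=n_l^2/2$, and so $\tilde n_l\le C|\mathbf v|^{1+\gamma}$ for all $s$. Therefore, uniformly in $x\in\overline\Omega$,
$$\Psi_s(x)=\sum_lw^2(x,t_l)\,\mathcal Kn_l(s)+O(R).\tag{4.12}$$

We next compute the integral over a thin layer. Let $f$ be a fixed Lipschitz function, and let $\zeta$ have small norm $\varepsilon$ in $C^{0,1}(\overline\Omega)$. We claim that
$$\int_{\{0<\Psi\le\zeta\}}f\,dx=\int_{\partial\omega}\frac{f\,\zeta_+}{|\nabla\Psi|}\,dS+O(\varepsilon^{1+\gamma}).\tag{4.13}$$
For small $\varepsilon$, the layer lies in any prescribed neighborhood of $\partial\omega$. By a partition of unity, we may work in one of the charts $y=(\Psi,y')$ described above. There $\overline\Omega$ corresponds locally to $\mathbb R^3$ or to $\{y_2\ge0\}$. For $0<y_1\le\varepsilon$, we have $\zeta(y_1,y')=\zeta(0,y')+O(\varepsilon^2)$. The integrand, including the Jacobian, differs from its value at $(0,y')$ by $O(\varepsilon^\gamma)$. Integration in $y_1$ gives (4.13).

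By (4.1), $\{0<b\le s\}=\{0<\Psi\le\Psi_s\}$. By (4.12), this set lies between the two layers given by $\zeta=\sum_lw^2(\cdot,t_l)\mathcal Kn_l(s)\pm CR(s)$. Thus (4.13), with $f=w^2(\cdot,t_j)$, gives
$$m_j=\sum_lG_{jl}\,\mathcal Kn_l+O(R).\tag{4.14}$$

THIRD STEP: the order of $\mathbf v$. Equations (4.11) and (4.14) read
$$\mathbf v=M\mathcal K\mathbf v+\mathbf e,\qquad M=\begin{pmatrix}0&\operatorname{diag}(|\Phi'(t_j)|^{-1})\\G&0\end{pmatrix},\qquad\|\mathbf e\|\le CR.\tag{4.15}$$
The last bound holds for all $s>0$, since $\mathbf v$ is bounded. The matrix $M$ is nonnegative and irreducible, because all $G_{jl}$ are positive. Squaring it shows that its spectral radius is $\rho$. By the Perron–Frobenius theorem, $\rho$ is an algebraically simple eigenvalue with positive right and left eigenvectors $\mathbf r$ and $\mathbf l$.

The function $N=\mathbf l\cdot\mathbf v$ satisfies $N=\rho\mathcal KN+O(R)$. We claim that $R=o(\mathcal KN)$. First, (4.10) gives $s=o(\mathcal KN)$. Second, for each $\varepsilon>0$ there is $\delta>0$ with $|\mathbf v|^{1+\gamma}\le\varepsilon N+C\mathbf 1_{(\delta,\infty)}$, and $\mathcal K\mathbf 1_{(\delta,\infty)}(s)=k(s/\delta)\le2s/\delta$. This proves the claim, and so $N/\mathcal KN\to\rho$.

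Lemma 4.1(iii) now gives $\rho\le1$. Let $\theta\in[0,1)$ solve $\rho\Lambda(\theta)=1$. Parts (i) and (ii) of the lemma give, near $0$,
$$N\ge c_\vartheta s^\vartheta\quad(\theta<\vartheta<1),\qquad N\le C_\vartheta s^\vartheta\quad(0<\vartheta<\theta).\tag{4.16}$$
Moreover, $\mathbf v\ge\frac34M\mathbf v-o(N)$ componentwise. By irreducibility, every component of $\mathbf v$ is comparable to $N$ near $0$.

If $\rho=1$, then $\theta=0$. Let $\vartheta\in(0,1)$. By (4.9) and (4.16), $|t-t_j|\ge c\,a(t)^\vartheta$ for $t\in I$ near $t_j$. By (4.1) and (4.12), $\Psi(x)=\Psi_{b(x)}(x)\ge c\,b(x)^\vartheta$ for $x\in\omega$ near $\partial\omega$. Since $\vartheta$ is arbitrary, this settles the case $\rho=1$.

FOURTH STEP: exact asymptotics. Let $\rho<1$, so that $\theta=1/p$. Choose $\vartheta<\theta$ with $\theta':=(1+\gamma)\vartheta\in(\theta,1)$. By (4.16) and (4.3), $R\le C\min\{s^{\theta'},1\}$.

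We use the Mellin transform $\hat f(z)=\int_0^\infty s^{-z-1}f(s)\,ds$, for which $\widehat{\mathcal Kf}=\Lambda\hat f$. The function $\hat{\mathbf v}$ is holomorphic for $0<\operatorname{Re}z<\theta$. The function $\hat{\mathbf e}$ is holomorphic for $0<\operatorname{Re}z<\theta'$ and bounded on closed substrips. By (4.3), $|\Lambda(z)|<\Lambda(\operatorname{Re}z)$ for nonreal $z$. Hence $\mathrm{Id}-\Lambda(z)M$ is invertible for $0\le\operatorname{Re}z\le\theta$, $z\ne\theta$, and (4.15) gives
$$\widehat{\mathcal K\mathbf v}(z)=\Lambda(z)\bigl(\mathrm{Id}-\Lambda(z)M\bigr)^{-1}\hat{\mathbf e}(z),\qquad0<\operatorname{Re}z<\theta.\tag{4.17}$$

The function $\Lambda$ decays exponentially as $|\operatorname{Im}z|\to\infty$, uniformly for $0\le\operatorname{Re}z\le\theta'$. So $\det(\mathrm{Id}-\Lambda M)$ has finitely many zeros in this strip. Choose $\theta''\in(\theta,\theta')$ such that $\theta$ is the only one with real part at most $\theta''$. Since $\rho$ is simple and $\Lambda'(\theta)>0$, the right-hand side of (4.17) has at most a simple pole at $\theta$, with residue parallel to $\mathbf r$.

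The function $\mathcal K\mathbf v$ is continuous. We apply Mellin inversion on $\operatorname{Re}z=\theta/2$ and shift the contour to $\operatorname{Re}z=\theta''$. Together with (4.15), this yields a constant $c_0$ such that
$$\mathcal K\mathbf v=c_0s^\theta\mathbf r+O(s^{\theta''}),\qquad\mathbf v=\rho c_0s^\theta\mathbf r+O(s^{\theta''}).$$
The lower bound in (4.16), with an exponent in $(\theta,\theta'')$, forces $c_0>0$. Finally, (4.9), (4.1) and (4.12) give
$$|t-t_j|=\bigl(\rho c_0r_j+o(1)\bigr)a(t)^\theta,\qquad\Psi(x)=\Bigl(c_0\sum_{l=1}^Jw^2(x_0,t_l)\,r_l+o(1)\Bigr)b(x)^\theta$$
as $I\ni t\to t_j$ and $\omega\ni x\to x_0$. ∎

**Remark 4.6.** The relation between $\rho$ and $p$ involves neither $\nu$ nor the control bounds. For example, the onset is quadratic exactly when $\rho=4/(3\pi)$. The last condition in (N) remains a hypothesis: Corollary 4.3 provides it only almost everywhere with respect to the perimeter measure.

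## 5 Occurrence of all exponents

In this section $h\equiv1$ and $\beta_2=0$. All other data, except $\beta_1$ and $\varphi_Q$, are arbitrary within the assumptions of Section 2. We use the familiar device of prescribing the adjoint state and computing the target from it.

**Lemma 5.1.** *Let $\xi\in C^\infty(\overline Q)$ vanish near $t=T$ and satisfy $\partial_{\mathbf n}\xi=\partial_{\mathbf n}\Delta\xi=0$ on $\Sigma$. For every sufficiently large $\beta_1$, there is $\varphi_Q\in C^0(\overline Q)$ such that (CP) has a globally optimal control with $d_1=-\xi$.*

*Proof.* Put $\psi_1=\xi$ and $\psi_2=-\alpha\partial_t\xi-\Delta\xi$. Let $\psi_3\in C^{5/2,5/4}(\overline Q)$ solve (2.3) with its boundary and terminal conditions. This equation does not involve the state, since $h\equiv1$. With $d_1=-\psi_1$ and $d_2=\psi_3$, let $u_i$ minimize the convex continuous functional
$$\mathcal Q_i(v)=\int_Q\Bigl(d_iv+\frac\nu2v^2\Bigr)+\kappa_Tg_T(v)+\kappa_\Omega g_\Omega(v)$$
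subject to $\underline u_i\le v\le\widehat u_i$. Let $\varphi$ be the phase variable associated with $\mathbf u=(u_1,u_2)$, and set
$$\varphi_Q=\varphi-\beta_1^{-1}\bigl[-\partial_t(\psi_1+\beta\psi_2)-\Delta(\psi_2-\chi\psi_3)+F''(\varphi)\psi_2\bigr].$$
Then $(\psi_1,\psi_2,\psi_3)$ is the adjoint state of $\mathbf u$.

Let $\tilde{\mathbf u}\in\mathcal U_{\rm ad}$ have the phase variable $\varphi+\phi$, and put $\mathcal R=F'(\varphi+\phi)-F'(\varphi)-F''(\varphi)\phi$. Test the differences of (1.1), (1.2), (1.3) with $\psi_1,\psi_2,\psi_3$, respectively, add, and integrate by parts. This gives
$$\beta_1\int_Q(\varphi-\varphi_Q)\phi=\sum_i\int_Qd_i(\tilde u_i-u_i)-\int_Q\psi_2\mathcal R.$$
Both phase variables take values in $[r_*,r^*]$, an interval that does not depend on the cost. By Taylor's formula,
$$\mathcal J(\tilde{\mathbf u})-\mathcal J(\mathbf u)\ge\sum_i\bigl(\mathcal Q_i(\tilde u_i)-\mathcal Q_i(u_i)\bigr)+\frac12\Bigl(\beta_1-\|\psi_2\|_{L^\infty(Q)}\max_{[r_*,r^*]}|F'''|\Bigr)\int_Q\phi^2.$$
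The right-hand side is nonnegative for large $\beta_1$. ∎

**Theorem 5.2.** *Let $h\equiv1$, $\beta_2=0$ and $p\in(1,\infty)$. There are $\beta_1>0$, $\varphi_Q\in C^0(\overline Q)$ and a globally optimal control of (CP) whose component $u_1$ is nonzero, satisfies (N), and has the onset exponent $p$.*

*Proof.* Define $\eta\in(0,\frac12)$ by $\eta/(1-\eta)=1/\Lambda(1/p)$. Fix $\bar x\in\Omega$ and put $y(x)=\frac{4\pi}3|x-\bar x|^3$. Choose $L>0$ with $2L<T$ and $\{y\le2L\}\subset\Omega$. Then choose $\delta>0$ with
$$2\delta^2\eta L^{2\eta-1}<\min\{\kappa_T^2,\kappa_\Omega^2\}.\tag{5.1}$$

For small $\varepsilon>0$, let $f\ge0$ be a smooth nonincreasing function on $[0,\infty)$ that is constant on $[0,\varepsilon/2]$, vanishes on $[2L,\infty)$, and satisfies
$$f^2(r)=\eta r^{\eta-1}\quad\text{and}\quad\int_0^rf^2=r^\eta\qquad\text{for }\varepsilon\le r\le L.\tag{5.2}$$
To construct $f^2$ on $[0,\varepsilon]$, flatten $\eta r^{\eta-1}$ just to the left of $\varepsilon$. The resulting integral over $(0,\varepsilon)$ is close to $\eta\varepsilon^\eta<\varepsilon^\eta$. Then add a suitable multiple of a nonincreasing cutoff function that equals $1$ on $[0,\varepsilon/2]$ and $0$ near $\varepsilon$. Note that $\int_0^\infty f^2\le2L^\eta$.

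Apply Lemma 5.1 with $\xi(x,t)=\delta f(t)f(y(x))$. Then $w=\xi$ for the component $u_1$. Let $v$ be the indicator function of $\{y<\varepsilon\}\times(0,\varepsilon)$. The derivative of $\mathcal Q_1$ at $0$ in the direction $v$ is at most
$$-\delta\eta\,\varepsilon^{1+\eta}+(\kappa_T+\kappa_\Omega)\varepsilon^{3/2}.$$
This is negative for small $\varepsilon$, so $u_1\ne0$. The switching functions are
$$\Phi(t)=\delta^2f^2(t)\int_\omega f^2(y(x))\,dx-\kappa_T^2,\qquad\Psi(x)=\delta^2f^2(y(x))\int_If^2\,dt-\kappa_\Omega^2.$$

By (3.4), $I=[0,t_1)$ and $\omega=\{y<y_1\}$. Condition (5.1) gives $t_1,y_1<L$. Since both sets are nonempty and $f$ is constant on $[0,\varepsilon/2]$, we also have $t_1,y_1\ge\varepsilon/2$. Therefore
$$\Phi(\varepsilon)\ge\tfrac12\delta^2\eta^2\varepsilon^{2\eta-1}-\kappa_T^2>0$$
for small $\varepsilon$. Thus $t_1>\varepsilon$, and likewise $y_1>\varepsilon$. Both numbers lie in the range of (5.2), so (N) holds with $J=1$.

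On the sphere $\partial\omega$, the quantity $|\nabla y|$ equals the area of that sphere. Consequently,
$$\rho^2=\frac{G_{11}}{|\Phi'(t_1)|}=\frac{f^4(t_1)}{|(f^2)'(t_1)|\,t_1^\eta}\cdot\frac{f^4(y_1)}{|(f^2)'(y_1)|\,y_1^\eta}=\Bigl(\frac\eta{1-\eta}\Bigr)^2.$$
Hence $\rho\Lambda(1/p)=1$, which is (1.5). ∎

**Remark 5.3** (Comparison with a single penalty). Let $\kappa_\Omega=0$, $\nu>0$ and $\underline u_i<0$, as in [15, Thm. 4.2]. That theorem gives $I=\{t:\|d(\cdot,t)\|_{L^2(\Omega)}>\kappa_T\}$. Near a switching time the control bounds are inactive, and
$$\|u(\cdot,t)\|_{L^2(\Omega)}=\nu^{-1}\bigl(\|d(\cdot,t)\|_{L^2(\Omega)}-\kappa_T\bigr)_+.$$
So the exponent at a simple zero is always $1$.

The proof of Lemma 5.1 remains valid for $\kappa_\Omega=0$. Given any open set $O\subset(0,T/2)$, choose a smooth $f\ge0$ that vanishes near $T$ and satisfies $\{f>\kappa_T\}=O$. Then $\xi=|\Omega|^{-1/2}f(t)$ produces a globally optimal control whose drug is given exactly at the times in $O$, with $w>0$ on $\overline\Omega\times\partial O$. Thus neither a minimal duration nor finite switching holds for $g_T$ alone.
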